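# Minimax Sphericity Tests for High Dimensional Independent Component Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact minimax power for testing sphericity in the independent component model $X=\theta+\Sigma^{1/2}Z$ with an unknown entry distribution, when the dimension $p$ is of larger or of smaller order than the sample size $n$. We assume that $n^{\epsilon}\le p\le n^{2-\epsilon}$, and that the standardized entries have all moments and a smooth log-density with polynomially bounded derivatives. Let $J$ be their Fisher information. Against all $\Sigma$ with $\|p\Sigma/\operatorname{tr}\Sigma-I_p\|_F^2\ge bp/n$, the minimax power at level $\alpha$ tends to $\Phi(\kappa b/2-z_\alpha)$, where

$$
\kappa=\frac{J^2}{2J-1}\quad\text{if }p/n\to\infty,\qquad \kappa=\frac{1+J}{2}\quad\text{if }p/n\to0 .
$$

For non-Gaussian data both constants exceed the value one attained by the standard covariance-based test. When $p/n\to\infty$, the constant suggested by local asymptotic theory is then unattainable: least favourable alternatives shrink a diverging number of directions by the fixed factor $1-1/J$. The bounds are attained by combining a max-type test with a sum-type test built from an estimated score. The combined tests keep their level in finite samples under both independent component and spherical null distributions, with unknown location and no moment conditions.

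## 1 Introduction

Testing whether a covariance matrix is proportional to the identity is a basic problem of multivariate analysis. The classical statistic of John (1971) was carried over to high dimensional normal data by Ledoit and Wolf (2002). Much of the later theory uses the independent component model, in which an observation is a linear image of a vector with i.i.d. entries of unknown law. Wang and Yao (2013) and Li and Yao (2016) corrected John's test for this model, and Chen, Zhang and Zhong (2010) gave a U-statistic version. A parallel literature uses spatial signs for elliptical distributions; see Zou et al. (2014) and Feng (2026).

Zhao, Yang, Feng and Wang (2024) sought tests that are powerful whatever the sparsity of the alternative. In each of the two models they combined a sum-type statistic with a max-type statistic. Their work raises two questions. First, what is the best power that can be guaranteed over all alternatives at a given distance from sphericity, sparse or dense, and does the sample covariance matrix deliver it? Second, in their simulations each combined test loses its level under the other model. Must one choose a model to get a valid and efficient test?

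Optimality theory for this problem mostly concerns normal data. Cai and Ma (2013) showed that, for bounded $p/n$, the critical squared Frobenius distance from the identity has order $p/n$. At squared distance $bp/n$ their test has power $\Phi(b/2-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. The sphericity test of Chen, Zhang and Zhong (2010) has this same power for non-Gaussian entries. Onatski, Moreira and Hallin (2013, 2014) obtained Gaussian power envelopes against finitely many spikes, and Hansen, Ploberger and Tong (2026) studied local optimality of Frobenius tests against dense alternatives.

Non-Gaussian noise is known to help in spiked matrix models, where one applies a score function to the entries before computing eigenvalues (Lesieur, Krzakala and Zdeborová, 2015; Perry et al., 2018). The work closest to ours is Jung, Chung and Lee (2021). For one positive spike in the independent component model, with a known symmetric density and $p/n\to c$, they showed that such a transformation lowers the eigenvalue detection threshold. To our knowledge, the exact minimax power with an unknown non-Gaussian entry law has not been published.

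We determine it when $p/n$ tends to zero or to infinity, for $n^\epsilon\le p\le n^{2-\epsilon}$ and smooth positive densities satisfying the conditions of Section 2. The classical information calculation for independent components (Amari and Cardoso, 1997), applied to symmetric mixing matrices, suggests that the Gaussian efficiency can be multiplied by $(1+J)/2$. We prove this when $p/n\to0$. When $p/n\to\infty$, the correct factor is $J^2/(2J-1)$, which is strictly smaller unless the data are normal.

The reason is that when $p/n\to\infty$ an alternative can have many eigenvalues far from one and still be hard to detect. Such alternatives also change the marginal distribution of the coordinates. Our impossibility proof therefore removes one spike at a time, while moving the null density along a matching path.

For attainability we use a quadratic kernel whose mean is asymptotically linear in $\Sigma$, even when $\Sigma$ is far from spherical in operator norm. A max-type test detects the alternatives for which this approximation may fail. Both tests are calibrated by symmetries shared by the two null models, so the level does not depend on which model holds.

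Section 2 gives the procedures and the theorems. Section 3 evaluates the efficiencies, and Section 4 concludes. All proofs are in the Appendix.

## 2 Test Procedures

We observe

$$
X_i=\theta+\Sigma^{1/2}Z_i,\qquad i=1,\dots,n, \tag{1}
$$

where $\Sigma^{1/2}$ is the symmetric positive definite root and the $Z_{ij}$ are i.i.d. with mean zero and variance one. The hypothesis is $H_0:\Sigma=\sigma^2I_p$, with $\theta$, $\sigma$ and the entry law unknown. In general put $\sigma^2=\operatorname{tr}\Sigma/p$ and

$$
\Lambda=\Sigma/\sigma^2,\qquad B=\Lambda^{1/2}=I_p+A,\qquad \Psi=\Lambda-I_p=2A+A^2,\qquad \rho=\|\Psi\|_F .
$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. The power results use the following conditions.

- **(C1)** $n^\epsilon\le p\le n^{2-\epsilon}$ for some $\epsilon>0$.
- **(C2)** The entries have a fixed absolutely continuous density $f$ with finite moments of all orders. Its score $\varphi=-f'/f$ satisfies $J=E\varphi^2(Z_{11})<\infty$.
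- **(C3)** The density is positive, and $\log f$ is smooth with each derivative bounded by a polynomial.

Condition (C3) is needed only for the impossibility result. We have $J\ge1$, with equality only for the normal law. Define

$$
\kappa_0=\frac{1+J}{2},\qquad \kappa_\infty=\frac{J^2}{2J-1},\qquad \mathcal H(b)=\{(\theta,\Sigma):\rho^2\ge bp/n\}.
$$

By the *extended null* we mean that the $X_i$ are i.i.d. and that, for some $\theta$, the vector $X_1-\theta$ either has i.i.d. coordinates or is spherically symmetric. No moments are required. Finite-sample statements assume $n\ge16$ and $p^2>2/\alpha$.

### 2.1 Max-type test procedure

Let $n_0=\lfloor n/4\rfloor$ and $D_i=X_{2i}-X_{2i-1}$ for $i\le 2n_0$. Differencing removes the location, as in Banerjee and Ghosh (2024). Let $\mathcal E$ consist of the coordinate vectors $e_1,\dots,e_p$ and the vector $p^{-1/2}\mathbf 1$. We consider the following subspaces $\mathcal S$ of symmetric matrices, at most $2p^2$ in number:

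- the diagonal matrices;
- $\{es^T+se^T:s\in\mathbb R^p\}$, for each $e\in\mathcal E$;
- the line spanned by $e_je_k^T+e_ke_j^T$, for each $j\le k$.

Let $\mathcal X_{\mathcal S}(d)$ be the orthogonal projection of $dd^T-|d|^2I_p/p$ on $\mathcal S$. Draw independent uniform signed permutation matrices $G_i$ and set

$$
H_{\mathcal S}=\frac1{n_0}\sum_{i>n_0}\mathcal X_{\mathcal S}(D_i),\qquad V_{i\mathcal S}=\langle H_{\mathcal S},\mathcal X_{\mathcal S}(D_i)-\mathcal X_{\mathcal S}(G_iD_i)\rangle\quad(i\le n_0).
$$

With the convention $0/0=0$, the max-type statistic is

$$
T_M=\max_{\mathcal S}\frac{\sum_iV_{i\mathcal S}}{(\sum_iV_{i\mathcal S}^2)^{1/2}} .
$$

Its power is governed by

$$
\omega^2=\max\Big\{\max_{e\in\mathcal E}|\Psi e|^2,\ \sum_j\Psi_{jj}^2\Big\}.
$$

**Theorem 2.1.** (i) Under the extended null, $\Pr(T_M>\sqrt{8\log p})\le2p^{-2}$.

(ii) Under (1), (C1) and (C2), this probability tends to one if $n\omega^2/(\sqrt p\log p)\to\infty$ or if $n\max_{j,k}\Psi_{jk}^2/\log p\to\infty$.

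### 2.2 Sum-type test procedures

Consider the kernel

$$
h_\lambda(x,y)=x\varphi(y)+\varphi(x)y-\lambda\varphi(x)\varphi(y).
$$

Applied to coordinates $j\ne k$ of $BZ_1$, its mean is approximately the $(j,k)$ entry of

$$
2(1+J-\lambda J)A+(2J-\lambda J^2)A^2 . \tag{2}
$$

The choice $\lambda=0$ gives the score for infinitesimal mixing. The choice $\lambda=1/J$ turns (2) into $J\Psi$.

To implement this, let $m=\lceil\log n\rceil$ and $L=\log m$. Split the sample into $N+1=\lfloor n/m\rfloor$ blocks $X^{(0)},\dots,X^{(N)}$, each an $m\times p$ matrix, and let $P=I_m-\mathbf 1\mathbf 1^T/m$.

Block $0$ is used for estimation. Let $\hat\sigma^2$ be the mean square of the entries of $PX^{(0)}$, replaced by one if it vanishes. Let $\hat\psi$ maximize the average of $2\psi'-\psi^2$ over the entries of $PX^{(0)}/\hat\sigma$, among functions for which $|\psi|$, $|\psi'|$ and the Lipschitz constant of $\psi'$ are at most $L$. This is score matching (Cox, 1985; Hyvärinen, 2005). Let $\hat J$ be the larger of one and the maximal value.

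For $q=1,\dots,N$ put $Y_q=PX^{(q)}/\hat\sigma$ and $U_q=P\hat\psi(Y_q)$, with $\hat\psi$ applied entrywise. Define

$$
F_q=\frac{\operatorname{off}(Y_q^TU_q+U_q^TY_q-\lambda U_q^TU_q)}{m-1},\qquad T_S=\frac1{N(N-1)}\sum_{q\ne q'}\langle F_q,F_{q'}\rangle,
$$

where $\operatorname{off}$ sets the diagonal to zero. Let $T_S^\pi$ be the same statistic after the columns of blocks $1,\dots,N$ have been permuted, uniformly and independently across blocks. The $p$-value is $\Pr(T_S^\pi\ge T_S\mid\text{data})$. We call it $p_\infty$ when $\lambda=1/\hat J$ and $p_0$ when $\lambda=0$.

**Theorem 2.2.** (i) Under the extended null, $\Pr(p_\infty\le t)\le t$ and $\Pr(p_0\le t)\le t$ for all $t\in[0,1]$.

(ii) Assume (1), (C1), (C2), $\omega^2=O(\sqrt p\log p/n)$ and $n\rho^2/p\to b\in(0,\infty]$. If $\alpha_n\to\alpha\in(0,1)$, then

$$
\Pr(p_\infty\le\alpha_n)\to\Phi(\kappa_\infty b/2-z_\alpha).
$$

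If in addition $\|\Psi\|\to0$ or $b=\infty$, then $\Pr(p_0\le\alpha_n)\to\Phi(\kappa_0b/2-z_\alpha)$.

### 2.3 Adaptive test procedures

For $*\in\{0,\infty\}$, the test $\phi_*$ rejects when

$$
T_M>\sqrt{8\log p}\qquad\text{or}\qquad p_*\le\alpha-2p^{-2}.
$$

Giving a vanishing share of the level to the max-type test follows the power enhancement principle of Fan, Liao and Yao (2015). Neither test uses $f$, $\theta$, $\sigma$, $b$ or the sparsity of $\Psi$.

**Theorem 2.3.** Both tests have level at most $\alpha$ under the extended null. Under (1), (C1) and (C2), for every $b>0$,

$$
\liminf_{n\to\infty}\ \inf_{\mathcal H(b)}E\phi_\infty\ge\Phi(\kappa_\infty b/2-z_\alpha).
$$

If $p/n\to0$, the same holds for $\phi_0$ with $\kappa_0$ in place of $\kappa_\infty$.

We compare these tests with all others. Define the minimax power

$$
\beta_n^*(f,b)=\sup_\phi\ \inf_{(\theta,\Sigma)\in\mathcal H(b)}E_{f,\theta,\Sigma}\,\phi,
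$$

where $\phi$ ranges over tests that have level $\alpha$ under $H_0$ in model (1) for every entry law. A competitor may be tailored to $f$ and $b$, and need not be valid for elliptical data.

**Theorem 2.4.** Assume (C1)–(C3) and let $b>0$.

(i) $\limsup\beta_n^*(f,b)\le\Phi(\kappa_0b/2-z_\alpha)$.

(ii) If $p/n\to\infty$, then $\limsup\beta_n^*(f,b)\le\Phi(\kappa_\infty b/2-z_\alpha)$.

Theorems 2.3 and 2.4 together give the main result.

**Theorem 2.5.** Under (C1)–(C3), for every $b>0$,

$$
\beta_n^*(f,b)\to
\begin{cases}
\Phi\Big(\dfrac{J^2}{2J-1}\cdot\dfrac b2-z_\alpha\Big),& p/n\to\infty,\\[2ex]
\Phi\Big(\dfrac{1+J}{2}\cdot\dfrac b2-z_\alpha\Big),& p/n\to0 .
\end{cases}
$$

The two limits are attained by $\phi_\infty$ and $\phi_0$, respectively.

The proof of Theorem 2.4 uses $\Sigma^{1/2}=I_p+a\Pi$, where $\Pi$ is a random projection of diverging rank. It bounds the efficiency by

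$$
\kappa(a)=\frac{2(1+J)+4Ja+J^2a^2}{(2+a)^2}
=\kappa_\infty+\frac{2(J-1)(1+Ja)^2}{(2J-1)(2+a)^2}. \tag{3}
$$

Thus $\kappa(0)=\kappa_0$, while the minimum is reached at $a=-1/J$. The second value of $a$ is compatible with a diverging rank at the critical distance exactly when $p/n\to\infty$.

## 3 Efficiency Comparison

An efficiency $\kappa$ means that the test of Chen, Zhang and Zhong (2010) needs about $\kappa n$ observations to match the guaranteed power. Table 1 evaluates the formulas of Section 2; no simulation is involved.

**Table 1.** Asymptotic efficiencies for standardized entry laws.

| Entry law | $J$ | $\kappa_0$ | $\kappa_\infty$ | (C3) holds |
|---|---|---|---|---|
| Normal | $1$ | 1 | 1 | yes |
| Logistic | $\pi^2/9$ | 1.048 | 1.008 | yes |
| Hyperbolic secant | $\pi^2/8$ | 1.117 | 1.037 | yes |
| Laplace; gamma with shape 4 | $2$ | 1.500 | 1.333 | no |
| Gamma with shape 3 | $3$ | 2.000 | 1.800 | no |

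The gamma law with shape 4 is the independent component example of Zhao et al. (2024). For the last two rows the efficiencies are attained, but we have not proved them optimal. Two-component normal location mixtures satisfy (C3) and can have arbitrarily large $J$, so the optimal gain is unbounded.

When $p/n\to c\in(0,\infty)$, Theorems 2.3 and 2.4(i) place the minimax efficiency between $\kappa_\infty$ and $\kappa_0$. Their ratio is

$$
\kappa_0/\kappa_\infty=1+(J-1)/(2J^2)\le9/8 .
$$

Hence, under (C1)–(C3), the single test $\phi_\infty$ always has at least $8/9$ of the minimax efficiency.

## 4 Conclusion

Under (C1)–(C3), and when $p/n$ tends to zero or infinity, the minimax power for sphericity depends on the entry law only through its Fisher information. The dependence is different in the two regimes. Requiring finite-sample validity under spherical distributions as well costs no asymptotic power.

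We have not determined the exact constant when $p/n$ has a finite positive limit, and we do not treat $p$ of order $n^2$ or larger. For non-Gaussian elliptical data we prove only the level. The constants refer to the symmetric root in (1), which matters for non-Gaussian entries. The choices of $m$ and $L$ are made for the asymptotic argument, and their finite-sample tuning remains to be studied.

## 5 Appendix

We write $\tilde O(y)$ for a quantity bounded in modulus by $n^{o(1)}y$, uniformly in all indices. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. By Markov's inequality, a random variable all of whose moments are $\tilde O(1)$ is itself $\tilde O(1)$ outside an event of negligible probability. Constants $C$ do not depend on $n$.

The eigenvalues of $A$ exceed $-1$, and $\Psi=(2I_p+A)A$. Therefore

$$
|Ae|\le|\Psi e|\le\omega\ \ (e\in\mathcal E),\qquad \|A\|_F\le\rho,\qquad \|A^2\|_F\le\rho,\qquad \|B\|^2\le1+\rho. \tag{4}
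$$

### 5.1 Proof of Theorem 2.1

(i) Under the extended null, the law of $D_i$ is invariant under signed permutations. Hence $(D_i,G_iD_i)$ is an exchangeable pair. Given $H_{\mathcal S}$, the $V_{i\mathcal S}$ are thus independent and symmetric. Conditioning on their moduli and applying Hoeffding's inequality gives a probability at most $p^{-4}$ for each $\mathcal S$. A union bound proves the claim.

(ii) By scale invariance take $D=B\zeta$, where $\zeta$ has i.i.d. standardized entries. Fix $\mathcal S$ and let $\delta$ be the norm of the projection $\Psi_{\mathcal S}$ of $\Psi$ on it. We have $E\mathcal X_{\mathcal S}(D)=\Psi_{\mathcal S}$ and $E\{\mathcal X_{\mathcal S}(GD)\mid D\}=0$. Let $\mathcal C$ be the sum of the covariance operators of these two matrices, and let $c$ be its Hilbert–Schmidt norm.

Suppose that $n\delta^2/(c\log p)\to\infty$. Given $H_{\mathcal S}$, the $V_{i\mathcal S}$ have mean $\langle H_{\mathcal S},\Psi_{\mathcal S}\rangle$ and variance $\langle H_{\mathcal S},\mathcal CH_{\mathcal S}\rangle$. Moreover,

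$$
\operatorname{Var}\langle H_{\mathcal S},\Psi_{\mathcal S}\rangle\le c\delta^2/n_0,\qquad E\langle H_{\mathcal S},\mathcal CH_{\mathcal S}\rangle\le c\delta^2+c^2/n_0=O(c\delta^2).
$$

So the average of the $V_{i\mathcal S}$ is $\delta^2\{1+o_p(1)\}$, and the average of their squares is $O_p(\delta^4+c\delta^2)$. Since $\min(n,n\delta^2/c)/\log p\to\infty$, the test rejects with probability tending to one.

It remains to bound $c$. For symmetric $H$ we have $\operatorname{Var}(D^THD)\le C\|BHB\|_F^2$. Also $\|\Lambda\|_F^2\le p(1+\omega)^2$. The trace correction $|D|^2\operatorname{tr}H/p$ therefore has variance at most $C(1+\omega)^2\|H\|_F^2$.

The same bound holds for the variance of $\langle H,\mathcal X_{\mathcal S}(GD)\rangle$, $H\in\mathcal S$. Indeed $ED_j^4\le C(1+\omega)^2$ for each coordinate of $D$, and the random signs make distinct off-diagonal terms orthogonal. The diagonal part is a linear permutation statistic with variance at most $\|H\|_F^2\sum_jED_j^4/(p-1)$.

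Finally,

$$
\|BHB\|_F^2\le
\begin{cases}(1+\omega)^2\|H\|_F^2,&H\text{ diagonal},\\ 4(1+\omega)\,s^T\Lambda s,&H=es^T+se^T,\end{cases}
$$

and $|s|\le\|H\|_F$ in the second case. It follows that $c\le C\sqrt p(1+\omega)^2$ for the subspaces of dimension $p$, and $c\le C(1+\omega)^2$ for the lines.

One of the subspaces of dimension $p$ has $\delta\ge\omega$. As $\sqrt p\log p/n\to0$, this proves the first sufficient condition, which covers in particular $\omega\ge1$. When $\omega<1$, the lines give the second. $\square$

### 5.2 Proof of Theorem 2.2

Under the extended null, the matrices $PX^{(q)}$, $q\ge1$, are independent of each other and of block $0$, and each has exchangeable columns. This proves (i). For (ii) we need three lemmas.

**Lemma 1.** Let $z_1,\dots,z_p$ be i.i.d. and let $h$ be symmetric, with $E\{h(z_1,z_2)\mid z_1\}=0$, $Eh^2=1$ and $Eh^4=\tilde O(1)$. All of these may depend on $n$. Put $d=\binom p2$, and let $\eta_1,\dots,\eta_N$, with $N\ge\sqrt n$, be independent copies of $(h(z_j,z_k))_{j<k}$. Then

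$$
T=\Big\{d\binom N2\Big\}^{-1/2}\sum_{q<q'}\eta_q^T\eta_{q'}
$$

has variance one and converges in law to $N(0,1)$. Its conditional law under independent uniform relabellings of the indices of each $\eta_q$ converges to $N(0,1)$ in probability.

*Proof.* Theorem 1 of Hall (1984) states that a degenerate U-statistic of $N$ i.i.d. variables with symmetric kernel $k$ is asymptotically normal if

$$
(E\bar k^2+N^{-1}Ek^4)/(Ek^2)^2\to0,\qquad \bar k(x,y)=E\,k(\cdot,x)k(\cdot,y).
$$

Apply it to $sT^\pi+tT^{\pi'}$, for two independent sets of relabellings and $(s,t)\neq0$. The vector $(\pi\eta,\pi'\eta)$ has covariance $I_{2d}$ plus a matrix of rank two and norm one. Hence $Ek^2\sim(s^2+t^2)d$ and $E\bar k^2=O(d)$.

In the expansion of $E(\eta_1^T\eta_2)^4$, a term vanishes unless each of its indices occurs at least twice. There are $O(p^4)$ such terms, so $Ek^4=\tilde O(d^2)$.

Thus $(T^\pi,T^{\pi'})$ converges to a pair of independent standard normals. The conditional distribution function at $x$ then has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$, which is the criterion of Hoeffding (1952). Finally, $T$ has the law of $T^\pi$. $\square$

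In the next two lemmas $\omega\le1$, and $z_1,\dots,z_p\in\mathbb R^m$ are the columns of a matrix $Z$ with i.i.d. entries of density $f$. Put $y_j=\sum_lB_{jl}z_l$. The functions $u,u_*:\mathbb R^m\to\mathbb R$ have gradients that are bounded and Lipschitz, with constants $\tilde O(1)$.

**Lemma 2.** Let $\delta=E\nabla u(z_1)$ and $\beta=E\{z_1u(z_1)\}$, and define $\delta_*,\beta_*$ likewise. For $j\ne k$,

$$
\operatorname{Cov}\{u(y_j),u_*(y_k)\}=(\delta^T\beta_*+\delta_*^T\beta)A_{jk}+\delta^T\delta_*(A^2)_{jk}+r_{jk},
$$

where $\sum_{j\ne k}r_{jk}^2=\tilde O(\omega^2\rho^2)$.

*Proof.* Let $Z^t$ keep each column of $Z$ with probability $t$ and resample it otherwise. Let $Z^{t,l}$ do the same but always keep column $l$. We use a resampling identity of the type in Chatterjee (2008):

$$
\operatorname{Cov}\{\Xi(Z),\Xi_*(Z)\}=\int_0^1\sum_lE\operatorname{Cov}_l\{\Xi(Z),\Xi_*(Z^{t,l})\}\,dt .
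$$

Here $\operatorname{Cov}_l$ integrates over $z_l$ only. The identity holds because, in terms of Hoeffding components, the $l$th summand equals $\sum_{S\ni l}t^{|S|-1}E(\Xi_S\Xi_{*S})$.

For $l\notin\{j,k\}$, expand both functions to first order in $z_l$. Then restore column $l$ inside the two gradients. The summand becomes

$$
A_{jl}A_{kl}\,c_{jk}(t)+\tilde O(A_{jl}^2|A_{kl}|+|A_{jl}|A_{kl}^2),\qquad c_{jk}(t)=E\{\nabla u(y_j)^T\nabla u_*(y_k^t)\},
$$

where $y_k^t$ is computed from $Z^t$. The coefficient $c_{jk}(t)$ does not depend on $l$. It equals $\delta^T\delta_*+\tilde O(\omega)$, because $E|y_j-z_j|^2\le m\omega^2$ and $z_j,z_k^t$ are independent. Also $\sum_{l\ne j,k}A_{jl}A_{kl}=(A^2)_{jk}+O(\omega|A_{jk}|)$.

For $l=k$, expand only $u$ and replace the argument of $u_*$ by $z_k$. The summand is $A_{jk}\delta^T\beta_*+\tilde O(\omega|A_{jk}|)$. The case $l=j$ is symmetric.

The symmetric matrix $(A_{jl}^2)$ has row sums, and hence operator norm, at most $\omega^2$. The Frobenius norm of the total error is therefore $\tilde O(\omega\|A\|_F+\omega\|A^2\|_F)$. Now use (4). $\square$

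**Lemma 3.** Suppose also that $u(0)=u_*(0)=0$, and that the vectors $\eta=(u(y_j))_j$ and $\eta_*=(u_*(y_j))_j$ have mean zero. Let $\eta^0,\eta_*^0$ be the same vectors with $z_j$ in place of $y_j$. For every symmetric $H$,

$$
\operatorname{Var}(\eta^TH\eta_*)=\tilde O\{(1+\rho)^2\|H\|_F^2\},\qquad E\|\eta\eta_*^T-\eta^0\eta_*^{0T}\|_F^2=\tilde O(p\rho^2).
$$

*Proof.* Let the $l$th column of $\mathcal D$ be the change in $\eta$ when $z_l$ is replaced by an independent copy $z_l'$. Define $\mathcal D_*$ likewise. Taylor's formula gives

$$
\mathcal D_{jl}=B_{jl}\nabla u(y_j)^T(z_l'-z_l)+\tilde O(B_{jl}^2|z_l'-z_l|^2).
$$

The first part is a sum of $m$ matrices, each equal to $B$ multiplied on both sides by diagonal matrices. The matrix $(B_{jl}^2)$ has row sums $\Lambda_{jj}\le2$. Hence

$$
\|\mathcal D\|^2=\tilde O\{(1+\rho)(1+\max_l|z_l'-z_l|)^4\}.
$$

The maximum is $\tilde O(1)$ outside an event of negligible probability. By the Cauchy–Schwarz inequality, that event contributes negligibly to the expectations below.

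The Efron–Stein inequality gives $\|\operatorname{Cov}\eta\|=\tilde O(1+\rho)$. Thus $E|H\eta|^2=\tilde O\{(1+\rho)\|H\|_F^2\}$, and likewise for $\eta_*$. A second application gives

$$
\operatorname{Var}(\eta^TH\eta_*)\le\tfrac32E\big(\|\mathcal D\|^2|H\eta_*|^2+\|\mathcal D_*\|^2|H\eta|^2+\|\mathcal D\|^2\|\mathcal D_*\|^2\|H\|_F^2\big),
$$

which proves the first claim.

For the second, use $|\eta-\eta^0|=\tilde O(\|ZA\|_F)$, $|\eta|=\tilde O(\|ZB\|_F)$ and $|\eta^0|=\tilde O(\|Z\|_F)$. Combine these with $E\|ZH\|_F^4=\tilde O(\|H\|_F^4)$ and $\|B\|_F^2=p$. $\square$

We now prove (ii). Its assumptions imply

$$
\omega=\tilde O\{n^{-\epsilon/4}\min(1,\rho)\}. \tag{5}
$$

*Step 1: the estimated score.* We have $PX^{(0)}/\sigma=PZB$ and $E\|PZB-Z\|_F^2/(mp)\le2\omega^2+2/m$. Thus $\hat\sigma/\sigma=1+O_p(m^{-1/2})$, and the empirical law of the standardized entries is within $O_p(m^{-1/2})$ of $f$ in the 1-Wasserstein distance.

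The functions $2\psi'-\psi^2$ are $4L^2$-Lipschitz. The empirical criterion therefore converges, uniformly over the class, to

$$
E(2\psi'-\psi^2)=J-E(\psi-\varphi)^2 .
$$

The classes increase to a dense subset of $L^2(f)$. So $\hat J\to J$, and $\psi(x)=\hat\psi(\sigma x/\hat\sigma)$ converges to $\varphi$ in $L^2(f)$, both in probability. We condition on block $0$ and, by a subsequence argument, treat these convergences as deterministic.

*Step 2: the mean.* Define $u_1(z)=(\sigma/\hat\sigma)Pz$ and $u_2(z)=P\psi(Pz)$. For a generic block and $j\ne k$,

$$
F_{jk}=\frac1{m-1}\sum_{s,t=1}^2\mathsf K_{st}\,u_s(y_j)^Tu_t(y_k),\qquad \mathsf K=\begin{pmatrix}0&1\\1&-\lambda\end{pmatrix}.
$$

The rows of a block are exchangeable, so $Eu_s(y_j)=0$. For the same reason,

$$
E\nabla u_s(z_1)=\delta_sP,\qquad E\,u_s(z_1)z_1^T=\beta_sP,\qquad E\,u_s(z_1)u_t(z_1)^T=\gamma_{st}P
$$

for scalars $\delta_s,\beta_s,\gamma_{st}$. Step 1 and $L/\sqrt m\to0$ give

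$$
\delta\to(1,J),\qquad \beta\to(1,1),\qquad \gamma\to\Gamma_f=\begin{pmatrix}1&1\\1&J\end{pmatrix}.
$$

Apply Lemma 2 to each component. The diagonals of $A$ and $A^2$ have norm $o(\rho)$, because $\sum_j(A^2)_{jj}^2\le\omega^2\rho^2$ and $2A_{jj}=\Psi_{jj}-(A^2)_{jj}$. By (5), the matrix $\mu=EF$ equals (2) up to an error $o(\rho)$ in Frobenius norm. That is,

$$
\mu=J\Psi+o(\rho)\ \ (\lambda=1/\hat J),\qquad \mu=(1+J)\Psi+(J-1)A^2+o(\rho)\ \ (\lambda=0). \tag{6}
$$

*Step 3: the fluctuations.* Let $F_q^0$ and $T^0$ be computed from the same $Z$ with $B=I_p$. The entries of $F^0$ above the diagonal are uncorrelated, with variance $v/(m-1)$, where $v=\operatorname{tr}\{(\mathsf K\gamma)^2\}$. Here $v\to2J-1$ for $\lambda=1/\hat J$, and $v\to2(1+J)$ for $\lambda=0$. The standard deviation of $T^0$ is therefore $s_n\sim2vp/n$, and Lemma 1 applies to $T^0/s_n$.

Write

$$
T_S=\|\mu\|_F^2+\frac2N\sum_q\langle\mu,F_q-\mu\rangle+\frac1{N(N-1)}\sum_{q\ne q'}\langle F_q-\mu,F_{q'}-\mu\rangle .
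$$

By Lemma 3, the covariance operators of $F$ and $F^0$ have norm $\tilde O\{(1+\rho)^2\}$, and $E\|F-\mu-F^0\|_F^2=\tilde O(p\rho^2)$. The second term thus has variance $\tilde O\{\rho^2(1+\rho)^2/n\}$. The third differs from $T^0$ by a degenerate U-statistic with variance $\tilde O\{p\rho^2(1+\rho)^2/n^2\}$. Both variances are $o(\rho^4)$, by (C1) and $b>0$. Hence

$$
T_S=\|\mu\|_F^2+T^0+o_p(\rho^2). \tag{7}
$$

A randomly permuted $F$ obeys the same two bounds, because $\|\mu\|_F=O(\rho)$. Its mean is the projection of $\mu$ on $\operatorname{off}(\mathbf 1\mathbf 1^T)$. This has norm $o(\rho)$, by (4)–(6) with $e=p^{-1/2}\mathbf 1$. Consequently

$$
T_S^\pi=T^{0,\pi}+o_p(\rho^2). \tag{8}
$$

If $b<\infty$, then (7), (8) and Lemma 1 show that the power is $\Phi(\|\mu\|_F^2/s_n-z_\alpha)+o(1)$. The stated limits follow from (6), using $\|A^2\|_F\le\|\Psi\|\rho$ when $\lambda=0$.

If $b=\infty$, then $s_n=o(\rho^2)$, and it suffices that $\liminf\|\mu\|_F/\rho>0$. For $\lambda=1/\hat J$ this is immediate from (6). For $\lambda=0$ it follows from $1+J+Ja\ge2+a$, valid for every eigenvalue $a>-1$ of $A$. $\square$

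### 5.3 Proof of Theorem 2.3

The level follows from part (i) of Theorems 2.1 and 2.2.

Take any sequence of alternatives in $\mathcal H(b)$. Along a subsequence, $n\rho^2/p\to b_1\in[b,\infty]$, and $n\omega^2/(\sqrt p\log p)$ either diverges or stays bounded. Theorem 2.1 applies in the first case and Theorem 2.2 in the second. For $\phi_0$, note that $p/n\to0$ and $b_1<\infty$ imply $\|\Psi\|\le\rho\to0$. $\square$

### 5.4 Proof of Theorem 2.4

For (i), take $a=\{\min(1,p/n)/\log n\}^{1/2}$. For (ii), take $a=-1/J$. Here we may assume $J>1$, since otherwise (ii) follows from (i).

Fix $b'>b$ and put $r=\lceil b'p/\{n(2a+a^2)^2\}\rceil$. In both cases

$$
r\to\infty,\qquad r=\tilde O(n^{-\epsilon/2}\sqrt p). \tag{9}
$$

Let $v_1,\dots,v_r$ be a uniformly distributed orthonormal system. The alternative with $\theta=0$ and $\Sigma^{1/2}=I_p+a\sum_lv_lv_l^T$ has $\rho^2\sim b'p/n$, so it lies in $\mathcal H(b)$ for large $n$.

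Next we construct a path of null densities. Define

$$
w_f(x)=a\{x\varphi(x)-1\}+\tfrac12a^2\{\varphi^2(x)-\varphi'(x)\}.
$$

Since $fw_f=-a(xf)'+a^2f''/2$, this function is orthogonal to $1$ and $x$ in $L^2(f)$.

Choose $t_n=n^{o(1)}$ with $\Pr(|Z_{11}|>t_n)$ negligible. Let $\chi$ be a smooth cutoff with bounded derivatives, equal to one on $[-t_n,t_n]$ and zero outside $[-2t_n,2t_n]$. There are negligible constants $c_0,c_1$ for which $\tilde w=\chi\,(w_f-c_0-c_1x)$ is again orthogonal to $1$ and $x$. By (C3), $\tilde w$ and its first four derivatives are $\tilde O(|a|)$. For large $n$, therefore,

$$
g_l=f\,(1+l\tilde w/p),\qquad l=0,\dots,r,
$$

are positive densities with mean zero.

Put $\mathcal I=\Phi'\circ\Phi^{-1}$, a concave function on $[0,1]$, and

$$
\mu_n=\kappa(a)(2a+a^2)^2\,\frac n{2p},\qquad\text{so that}\qquad r\mu_n\sim\kappa(a)b'/2 .
$$

**Lemma 4.** Let $1\le l\le r$, and let $v$ be uniform on the unit sphere of a subspace of codimension at most $r$. Consider any test. Let $\beta$ be its rejection probability when all entries are i.i.d. from $g_l$. Let $\beta'$ be its rejection probability when the observations are $(I_p+avv^T)Z_i$ with $Z_{ij}$ i.i.d. from $g_{l-1}$. Then

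$$
\beta'\le\beta+\mu_n\{\mathcal I(\beta)+o(1)\},
$$

uniformly in $l$, the subspace and the test.

We first deduce the theorem. The chaining is modelled on the group privacy argument of Dong, Roth and Su (2022).

Given a test of level $\alpha$, let $\beta_l$ be its rejection probability when the observations are $(I_p+a\sum_{k>l}v_kv_k^T)Z_i$ with entries from $g_l$. Then $\beta_r\le\alpha$, and $\beta_0$ is its average power over our alternatives. By orthogonality,

$$
I_p+a\sum_{k\ge l}v_kv_k^T=\Big(I_p+a\sum_{k>l}v_kv_k^T\Big)(I_p+av_lv_l^T).
$$

Condition on $v_{l+1},\dots,v_r$ and absorb the first factor into the test. Lemma 4 and Jensen's inequality give

$$
\beta_{l-1}\le\beta_l+\mu_n\{\mathcal I(\beta_l)+o(1)\}.
$$

Fix $\eta>0$ and put $\bar\beta_l=\Phi\{(1+\eta)(r-l)\mu_n-z_\alpha\}$. These numbers stay in a compact subset of $(0,1)$, and

$$
\bar\beta_{l-1}=\bar\beta_l+(1+\eta)\mu_n\mathcal I(\bar\beta_l)+O(\mu_n^2).
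$$

For large $n$, the map $\beta\mapsto\beta+\mu_n\mathcal I(\beta)$ is increasing on $[0,\bar\beta_0]$. Downward induction gives $\beta_l\le\bar\beta_l$ for all $l$. Let $n\to\infty$, and then $\eta\downarrow0$ and $b'\downarrow b$. By (3), this proves both parts of the theorem. $\square$

### 5.5 Proof of Lemma 4

Write $g=g_l$. Let $\varphi_g$, $J_g$ and $s$ be its score, information and variance. In this proof, inner products and $L^q$ norms of functions of the data are taken under i.i.d. entries from $g$. The symbols $v_j$ now denote the coordinates of $v$.

We have $g_{l-1}=g(1-\dot w/p)$, where $\dot w=\tilde wf/g$ has mean zero. Define

$$
W(x)=\begin{pmatrix}x\\ \varphi_g(x)\end{pmatrix},\qquad
\Gamma=E\,WW^T=\begin{pmatrix}s&1\\1&J_g\end{pmatrix},\qquad
M=\begin{pmatrix}0&a\\a&a^2s\end{pmatrix},
$$

and

$$
\nu=\operatorname{tr}\{(M\Gamma)^2\},\qquad w=a(x\varphi_g-1)+\tfrac12a^2s(\varphi_g^2-\varphi_g').
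$$

Since $l/p\le p^{-1/2}$, we have

$$
\Gamma\to\Gamma_f,\qquad n\nu/(2p)\sim\mu_n,\qquad \|w-\dot w\|_2=\tilde O(|a|p^{-1/2}). \tag{10}
$$

Call $v$ *good* if

$$
\max_j|v_j|\le p^{-1/2}\log n,\qquad \Big|\sum_jv_j\Big|\le\log n,\qquad \Big|\sum_jv_j^3\Big|\le p^{-1}\log^3n .
$$

By concentration on the sphere, the complement has negligible probability. For the third condition, first truncate the coordinates at $\pm p^{-1/2}\log n$, which gives an odd function with Lipschitz constant $3p^{-1/2}\log^2n$. In Steps 1 and 2, $v$ is good.

*Step 1: the likelihood ratio of one observation.* Let $\mathbb P_v$ be the law of $x=(I_p+avv^T)z$ with $z\sim g_{l-1}^{\otimes p}$, and let $\ell_v=d\mathbb P_v/dg^{\otimes p}$. Put

$$
y=\sum_jv_jW(x_j),\qquad D=\sum_jv_j^2\{\varphi_g'(x_j)-J_g\},\qquad \bar w=\frac1p\sum_j\dot w(x_j).
$$

Let $G_v$ be the event that all the quantities

$$
\max_j|x_j|,\qquad \sum_jv_jk(x_j),\qquad p\sum_jv_j^3k(x_j),\qquad \sqrt p\,D,\qquad \sqrt p\,\bar w/a
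$$

are at most $R_n$ in modulus. Here $k$ runs over the monomials of degree at most three in $x,\varphi_g,\varphi_g',\varphi_g'',\dot w/a,\dot w'/a$.

By Rosenthal's inequality, these quantities have all moments $\tilde O(1)$ under $g^{\otimes p}$ and under $g_{l-1}^{\otimes p}$. Outside an event of negligible probability, passing from $z$ to $x$ moves each coordinate by $\tilde O(p^{-1/2})$, and hence each quantity by $\tilde O(1)$. We can thus choose $R_n=n^{o(1)}$, with $R_n\ge\log n$, so that $G_v^c$ has negligible probability under both $g^{\otimes p}$ and $\mathbb P_v$.

With $a'=a/(1+a)$, the inverse map is $z=x-a'y_1v$. Hence

$$
\ell_v(x)=\frac1{1+a}\prod_j\frac{g(z_j)}{g(x_j)}\Big\{1-\frac{\dot w(z_j)}p\Big\}.
$$

Expand $\log g$ to third order and $\dot w$ to first order around $x_j$. On $G_v$ this gives

$$
\ell_v=\ell^0(y)\Big\{1-\tfrac12a'^2y_1^2D-\bar w+\tilde O(|a|/p)\Big\},\qquad
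\ell^0(y)=\frac{\exp(a'y_1y_2-a'^2J_gy_1^2/2)}{1+a}. \tag{11}
$$

*Step 2: approximation by a mixture of products.* There is a $2\times2$ matrix $\mathsf L$, each column of which is real or purely imaginary, such that

$$
\mathsf L\mathsf L^T=M,\qquad \|\mathsf L\|^2\le C|a|,\qquad \|\Gamma^{1/2}\mathsf L\|^2\le\tau
$$

for a constant $\tau<1$. When $a\to0$, use the spectral decomposition of $M$. When $a=-1/J$, use that of $\Gamma^{1/2}M\Gamma^{1/2}$. In this case $\Gamma_f$ is nonsingular, and the eigenvalues converge to the roots of $x^2+x/J-(J-1)/J^2$. These lie in $(-1,1)$, because the polynomial is negative at $0$ and positive at $\pm1$.

Let $\xi=\mathsf L\gamma$ with $\gamma\sim N(0,I_2)$. Direct calculation gives

$$
\det(I_2+M\Gamma)=(1+a)^2,\qquad (M^{-1}+\Gamma)^{-1}=\begin{pmatrix}-a'^2J_g&a'\\a'&0\end{pmatrix}.
$$

The Gaussian integral formula and its second derivative in $y_2$ now yield

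$$
E_\xi\, e^{\xi^Ty-\xi^T\Gamma\xi/2}=\ell^0(y),\qquad E_\xi\,\xi_2^2e^{\xi^Ty-\xi^T\Gamma\xi/2}=a'^2y_1^2\ell^0(y). \tag{12}
$$

From now on, condition $\gamma$ on $|\gamma|\le CR_n$, with $C$ large. On $G_v$ this changes (12) by a negligible multiple of $1+\ell^0(y)$. It also changes each moment of $\xi$ negligibly, and it ensures $|\xi|=\tilde O(|a|^{1/2})$. Define

$$
U(\xi,x)=\tfrac12\big[\{\xi^TW(x)\}^2-\xi^T\Gamma\xi-\xi_2^2\{\varphi_g'(x)-J_g\}\big],
$$

$$
u_j=v_j\xi^TW(x_j)+v_j^2U(\xi,x_j)-\dot w(x_j)/p,\qquad \tilde\ell_v=E_\xi\prod_j(1+u_j).
$$

For fixed $\xi$, each $u_j$ has mean zero, so $\tilde\ell_v$ has mean one. It is real, because $\xi$ and its complex conjugate have the same law. Also $E_\xi U=w$, up to a negligible error in $L^2$.

Expand $\log(1+u_j)$ to third order. On $G_v$, the terms $v_j^2\{\xi^TW(x_j)\}^2$ cancel, and the sums involving $v_j^3$ or $v_j/p$ are $\tilde O(|a|/p)$. So is the fourth-order remainder. Thus

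$$
\prod_j(1+u_j)=e^{\xi^Ty-\xi^T\Gamma\xi/2}\Big\{1-\tfrac12\xi_2^2D-\bar w+\tilde O(|a|/p)\Big\}.
$$

Put $\Theta=E_\xi|\prod_j(1+u_j)|$. Comparison with (11) and (12) gives

$$
|\ell_v-\tilde\ell_v|=\tilde O(|a|/p)(1+\Theta)\quad\text{on }G_v .
$$

Choose $q\in(2,3]$ with $(q-1)\tau<1$. For complex $u$,

$$
|1+u|^q\le1+q\operatorname{Re}u+\tfrac12q(q-1)|u|^2+C|u|^3 .
$$

For fixed $\xi$ we have $\sum_jE|u_j|^2\le\tau|\gamma|^2+o(1)$ and $\sum_jE|u_j|^3=o(1)$. Minkowski's inequality therefore gives

$$
\|\Theta\|_q\le C\,Ee^{(q-1)\tau|\gamma|^2/2}\le C .
$$

In particular, $\|\tilde\ell_v1_{G_v^c}\|_2$ is negligible by Hölder's inequality. With $\ell_v^*=\ell_v1_{G_v}/\mathbb P_v(G_v)$, we conclude that

$$
\|\ell_v^*-\tilde\ell_v\|_2=\tilde O(|a|/p). \tag{13}
$$

For $v$ that is not good, set $\ell_v^*=\tilde\ell_v=1$.

*Step 3: the second moment.* Let $v'$ be an independent copy of $v$, and put

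$$
R=v^Tv',\qquad Q=\sum_jv_j^2v_j'^2-\frac1p,\qquad \Delta=\Big|\sum_jv_jv_j'^2\Big|+\Big|\sum_jv_j^2v_j'\Big|+\frac1p .
$$

Let $\tilde K=\langle\tilde\ell_v,\tilde\ell_{v'}\rangle-1$. For good $v,v'$, independence of the coordinates gives

$$
1+\tilde K=E_{\xi,\xi'}\prod_j(1+v_jv_j'S+c_j+d_j),\qquad S=\xi^T\Gamma\xi',
$$

where $\xi'$ is an independent copy of $\xi$, and

$$
d_j=E_x\{v_j^2U(\xi,x)-\dot w(x)/p\}\{v_j'^2U(\xi',x)-\dot w(x)/p\}=\tilde O(a^2p^{-2}).
$$

The term $c_j$ collects the two cross products. It is odd in $(\xi,\xi')$, and satisfies $c_j=\tilde O(|a|^{3/2}p^{-3/2})$ and $\sum_jc_j=\tilde O(|a|^{3/2}\Delta)$. Since $\Delta=\tilde O(p^{-1/2})$, the product equals

$$
e^{RS}\Big[1+\sum_jc_j+\sum_jd_j-\tfrac12S^2(Q+1/p)+\tilde O\{a^2(\Delta^2+p^{-3/2})\}\Big].
$$

We now take expectations. The bound $|S|\le\tau|\gamma||\gamma'|$ makes $e^{|S|}$ integrable against polynomials in $(\gamma,\gamma')$, uniformly in $n$. The term $e^{RS}\sum_jc_j$ is odd and has mean zero. In the next two terms, replacing $e^{RS}$ by one costs $\tilde O(a^2|R|/p)$. Up to negligible errors,

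$$
ES^2=\nu,\qquad Ee^{RS}=1+\tfrac12\nu R^2+O(a^4R^4),\qquad E\sum_jd_j=\|w\|_2^2\,Q+\|w-\dot w\|_2^2/p .
$$

Using (10), we obtain for good $v,v'$

$$
\tilde K=\tfrac12\nu(R^2-1/p)+O(a^4R^4)+\tilde O\{a^2(|Q|+|R|/p+p^{-1/2}\Delta)\}. \tag{14}
$$

Write $\|\cdot\|_{(t)}$ for the $L^t$ norm over $(v,v')$, with $t\ge2$. Then $\|R\|_{(t)}\le C\sqrt{t/p}$. Restricted to good pairs, $\|\Delta\|_{(t)}=\tilde O(\sqrt t/p)$, because each of its sums is linear in one of the two vectors.

For fixed good $v'$, write $Q=\sum_j(v_j'^2-1/p)v_j^2$. The coefficients are $\tilde O(1/p)$ and sum to zero. Hence $Q$ has mean $\tilde O(r/p^2)$ and variance $\tilde O(p^{-3})$. Hypercontractivity for quadratic forms gives $\|Q\|_{(t)}=\tilde O(tp^{-3/2})$ on good pairs.

It follows from (14) that, uniformly in $t\ge2$,

$$
\|\tilde K\|_{(t)}\le Ca^2t/p,\qquad \big\|\tilde K-\tfrac12\nu(R^2-1/p)\big\|_{(2)}=\tilde O(a^2p^{-3/2}). \tag{15}
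$$

The same bounds hold for $K=\langle\ell_v^*-1,\ell_{v'}^*-1\rangle$. To see this, put $e_v=\ell_v^*-\tilde\ell_v$. For even $t$, the Cauchy–Schwarz inequality in the $t$th tensor power gives

$$
E\langle\tilde\ell_v-1,e_{v'}\rangle^t=\big\langle E(\tilde\ell_v-1)^{\otimes t},Ee_v^{\otimes t}\big\rangle\le(E\tilde K^t)^{1/2}\sup_v\|e_v\|_2^t .
$$

By (13) and (15), $\|K-\tilde K\|_{(t)}=\tilde O(a^2\sqrt t\,p^{-3/2})$. Other values of $t$ follow by monotonicity of the norms.

Let $\mathcal L=E_v\prod_{i\le n}\ell_v^*(X_i)$. Its law differs negligibly in total variation from the mixture in the lemma, and

$$
\|\mathcal L-1\|_2^2=E(1+K)^n-1=nEK+\binom n2EK^2+\sum_{t\ge3}\binom ntEK^t .
$$

We have $ER^2=1/p+O(r/p^2)$, so the first term is $\tilde O(\mu_np^{-1/2})$. This is $o(\mu_n^2)$, by (9) and $\mu_n\asymp1/r$. Since $\operatorname{Var}R^2\sim2/p^2$, the second term is $\mu_n^2\{1+o(1)\}$. The last is at most $\sum_{t\ge3}(en/t)^t(Ca^2t/p)^t=O(\mu_n^3)$. Thus

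$$
\|\mathcal L-1\|_2^2=\mu_n^2\{1+o(1)\}. \tag{16}
$$

*Step 4: the leading term is normal.* For $j<k$, let $h_{jk}(x)=W(x_j)^TMW(x_k)$. These functions are orthogonal, with squared norm $\nu$. By Lemma 1,

$$
T=\nu^{-1}\Big\{\binom n2\binom p2\Big\}^{-1/2}\sum_{i<i'}\sum_{j<k}h_{jk}(X_i)h_{jk}(X_{i'})
$$

has mean zero and variance one, and is asymptotically standard normal.

For good $v$, the product form of $\tilde\ell_v$ gives

$$
\langle\tilde\ell_v,h_{jk}\rangle=E_\xi\,\{E_xu_jW(x_j)\}^TM\{E_xu_kW(x_k)\}=\nu v_jv_k+\tilde O(a^2p^{-3/2}).
$$

With (13) and Bessel's inequality, this yields $\sum_{j<k}\langle\ell_v^*,h_{jk}\rangle^2\sim\nu^2/2$. Hence

$$
\langle\mathcal L,T\rangle=\nu^{-1}\Big\{\binom n2\Big/\binom p2\Big\}^{1/2}E_v\sum_{j<k}\langle\ell_v^*,h_{jk}\rangle^2\sim\frac{n\nu}{2p}\sim\mu_n .
$$

Together with (16), this gives $\|\mathcal L-1-\mu_nT\|_2=o(\mu_n)$. For a test $\phi$, therefore,

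$$
\beta'=\beta+\mu_nE(\phi T)+o(\mu_n).
$$

Since $T$ has variance one and converges in law, it can be coupled with a standard normal variable $\mathcal Z$ so that $E|T-\mathcal Z|\to0$. The Neyman–Pearson lemma gives $E(\phi\mathcal Z)\le\mathcal I(E\phi)=\mathcal I(\beta)$. All the estimates hold along arbitrary sequences of indices, subspaces and tests, which proves the uniformity. $\square$
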